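# How Many Biopsies Is a Biomarker Worth? Sharp Information Bounds for Two-State Active Surveillance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the active surveillance model of Li, Denton and Morgan, cancer progresses from low to high risk at a constant rate. A biopsy has no false positives and misses high-risk disease with probability $\gamma$. We ask how much any biomarker of given informativeness can improve on a fixed biopsy schedule.

For an open-ended horizon, with marker tests freely designed and timed, we find the exact trade-off among detection delay, number of biopsies and marker information. It holds for biopsy budgets up to $1/((1-\gamma)b)$, where $b$ is the initial risk. One two-threshold rule approaches the optimum simultaneously for Kullback–Leibler divergence in either direction and for mutual information.

For any horizon, we then compare policies with a fixed schedule that biopsies whenever risk reaches a given level. A policy with no more delay, and no more cancers undetected at the horizon, saves at most $2/(1-\gamma^2)$ biopsies per nat of Kullback–Leibler information received in the low-risk state. The constant is best possible for every $\gamma$. Other fixed schedules obey the same bound with an explicit correction.

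**Keywords:** Active surveillance, Partially observable Markov decision process, Quickest detection, Value of information, Imperfect inspection

## 1. Introduction

Men on active surveillance (AS) for prostate cancer receive two kinds of tests. Biopsies can confirm progression, but they are painful and sometimes miss it. Prostate-specific antigen (PSA) tests are nearly harmless, but they serve only to suggest when to biopsy.

Li, Denton & Morgan (2021) modeled this problem as a partially observable Markov decision process, the AS-POMDP. They found that its optimal policies improve only slightly on fixed guidelines. To explain this, they proved that a threshold policy that ignores PSA is a fixed schedule, and observed that PSA is weak. A hypothetical experiment with magnetic resonance imaging gave a larger improvement.

Their theorem covers a marker with no information, and their experiments cover particular markers. We ask what lies between: *given how informative a marker is, how many biopsies can it replace, and what would the best marker of that informativeness look like?* An answer would let one rule out a candidate marker from its outcome distributions, without solving a POMDP.

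We answer both parts with one accounting identity. Before each biopsy, the odds of high-risk disease must climb through a range of levels. Each level is crossed either by waiting, which costs delay, or by a marker result, which costs information. Waiting is the cheaper way across low levels, and information is the cheaper way across high ones. Optimizing the dividing level gives the whole trade-off in closed form.

Section 2 reviews related work, and Section 3 formulates the model. Section 4 derives the identity and matching bounds. Section 5 states the main theorems, whose proofs are in the Appendix. Section 6 evaluates the bounds for four cohorts, and Section 7 concludes.

## 2. Literature Review

### 2.1. Applications

Inspection scheduling without a marker goes back to Barlow, Hunter & Proschan (1963). For exponential failure and fallible inspections, Sengupta (1982) found that the optimal schedule is periodic after its first interval. This is the zero-information end of our trade-off.

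Pollock (1967) studied checking guided by noisy measurements. De Angelis, Garg & Zhou (2022) explicitly solved the problem with false-negative inspections and a Brownian marker. In these papers, as in Li et al. (2021), the marker is given.

### 2.2. Methodology Literature

Quickest detection (Shiryaev, 1963) has a well-known asymptotic link between delay and Kullback–Leibler divergence (Lorden, 1971). Banerjee & Veeravalli (2012), Dalang & Shiryaev (2015) and Ekström & Milazzo (2024) control when, or how intensely, a given signal is observed. Lo & Bloch (2026) prove asymptotic converses under a budget on sensing.

Free design of the signal has been studied in economics. Zhong (2022) showed that Poisson signals are optimal for learning about a fixed state. In Ely (2017), a sender holds a drifting belief at a threshold. Pomatto, Strack & Tamuz (2023) axiomatized Kullback–Leibler information costs.

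The closest work in method is Barilla (2025), where a two-state chain switches in both directions and the flow payoff depends on the belief. As fixed costs vanish, it is optimal there either to wait or to hold the belief constant until rare news arrives. Our optimal rule has this shape, and the shape should be credited to that literature. Barilla's model has no separately counted, fallible inspection that ends the process, so it gives no trade-off between inspections and information.

We also use the standard representation of divergences as mixtures of hinge functions (see Liese & Vajda, 2006). Our identity is an elementary analogue of Tanaka's formula.

### 2.3. Contributions to the Literature

First, we optimize over all markers and all biopsy policies together, and obtain the exact open-horizon trade-off (Theorem 1). The lower bound is not asymptotic, and the optimizing rule is the same for a whole class of information measures. Second, we turn the zero-information theorem of Li et al. (2021) into a quantitative exchange rate that holds in their finite-horizon model, under the comparison described in the abstract (Theorem 2). Third, we show that this rate cannot be improved (Theorem 3). We know of no earlier result of these kinds for fallible inspections.

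## 3. Model Formulation

We work in continuous time, which contains the annual model as a special case. The states are low risk (LR) and high risk (HR).

**Assumption 1.** *The patient is HR from time $\sigma$ onward. Here $\mathbb P(\sigma=0)=b\in[0,1)$, and given $\sigma>0$, $\sigma$ is exponential with rate $\lambda>0$.*

**Assumption 2.** *Each outcome depends on the past only through the current state and the chosen action. A biopsy is never positive in LR, and is positive with probability $1-\gamma>0$ in HR. Surveillance ends at the first positive biopsy.*

We write $u_0=1-b$ and $x_0=b/(1-b)$. The annual progression probability is $p=1-e^{-\lambda}$.

**Actions.** An action is a biopsy or a *test*. A test is any pair $(q^{\rm LR},q^{\rm HR})$ of distributions on a finite set of outcomes. A test with $q^{\rm LR}=q^{\rm HR}$ is a lottery.

**Policy.** After each history, a policy chooses the next action and its time. Several actions may occur at one instant, but each branch of the decision tree has finitely many in any bounded interval. Actions occur in $[0,T)$, where $T\in(0,\infty]$. For finite $T$ the tree is finite, by König's lemma. A *static schedule* uses fixed biopsy dates and no tests.

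**Criteria.** We evaluate a policy by four quantities:

- $\Delta$, the expected time spent in HR undetected during $[0,T]$.
- $N=N^{\rm LR}+N^{\rm HR}$, the expected number of biopsies, split by the true state.
- $M$, the probability of being HR and undetected at a finite horizon $T$.
- $I$, the expected sum of $\mathrm{KL}(q^{\rm LR}\|q^{\rm HR})$ over the tests taken in LR, in nats.

Let $S=u_0e^{-\lambda T}$ be the probability of being LR at $T$. The probability of detection is
$$(1-\gamma)N^{\rm HR}=1-S-M. \tag{1}$$
For $T=\infty$, cumulative quantities are increasing limits of their truncations. If $\Delta<\infty$, detection is certain, so $M\to0$ along the truncations and $N^{\rm HR}=1/(1-\gamma)$.

**Relation to the AS-POMDP.** Restrict actions to the epochs $0,1,\dots,T-1$, with one PSA test and at most one biopsy per epoch, in either order. This gives the model of Li et al. (2021). Their delay criterion equals $\Delta-\mathbb E[(\lceil\sigma\rceil-\sigma)\mathbf 1\{\sigma\le T\}]$, and the subtracted term does not depend on the policy. Comparisons of delay are therefore the same in both models.

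**Belief state.** To each history without a positive biopsy, attach the pair $(u,v)$ of joint probabilities of that history with LR and with HR. The odds of HR are $x=v/u$. The pair starts at $(u_0,b)$ and evolves as follows:

- While waiting, $\dot u=-\lambda u$ and $\dot v=\lambda u$. After time $t$ the odds are $\phi_t(x)=(1+x)e^{\lambda t}-1$.
- A test splits the pair into $(u_o,v_o)=(u\,q^{\rm LR}(o),\,v\,q^{\rm HR}(o))$, one for each outcome $o$.
- A negative biopsy maps it to $(u,\gamma v)$.

The pairs just before biopsies sum to $(N^{\rm LR},N^{\rm HR})$. The pairs at a finite horizon sum to $(S,M)$.

## 4. Solution Methods

### 4.1. Accounting by Risk Level

For a level $y>0$, let $\psi_y(u,v)=(v-yu)^+$. This function is subadditive, so each test has
$$\ell_y:=\sum_o\psi_y(u_o,v_o)-\psi_y(u,v)\ge0 .$$
Let $L(y)$ be the sum of $\ell_y$ over all tests in the tree.

Call $j:(0,\infty)\to(0,\infty)$ an *admissible weight* if $j$ is nondecreasing and $(1+y)j(y)/y^2$ is nonincreasing. Such a weight is continuous. Define
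$$I_j=\int_0^\infty L(y)\,\frac{j(y)}{y^2}\,dy .$$
The weights $1$, $y$ and $y/(1+y)$ are admissible, and they give the usual measures of information.

**Lemma 1.** *For a test with $u,v>0$, the integral $\int_0^\infty \ell_y\,j(y)y^{-2}dy$ equals*

- *$u\,\mathrm{KL}(q^{\rm LR}\|q^{\rm HR})$ if $j(y)=1$;*
- *$v\,\mathrm{KL}(q^{\rm HR}\|q^{\rm LR})$ if $j(y)=y$;*
- *$(u+v)$ times the mutual information between state and outcome if $j(y)=y/(1+y)$.*

*If $uv=0$, the integral is zero. Hence $I_1\le I$, with equality if no test is taken when $v=0$.*

*Proof.* We have $\ell_y=\min(v,yu)-\sum_o\min(v_o,yu_o)$, which vanishes if $uv=0$. For a pair with positive entries, odds $x$, and $a<x<A$,
$$\int_a^\infty\frac{\min(v,yu)}{y^2}dy=u+u\log\frac xa,\qquad \int_0^A\frac{\min(v,yu)}{y}dy=v+v\log\frac Ax,$$
$$\int_0^\infty\frac{\min(v,yu)}{y(1+y)}dy=u\log\frac{u+v}{u}+v\log\frac{u+v}{v}.$$
Pairs with a zero entry contribute nothing. Subtract the expressions for $(u_o,v_o)$ from those for $(u,v)$, and let $a\to0$ and $A\to\infty$.

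In the first case, the terms in $a$ cancel unless $u_o>0=v_o$ for some $o$. In that event both sides are infinite. Otherwise the result is $\sum_o u_o\log(x/x_o)$, which is the stated divergence. The second case is symmetric. The third is prior entropy minus expected posterior entropy. □

Let $W(y)=\int_0^T\sum u\,\mathbf 1\{v>yu\}\,dt$, where the sum is over the histories current at time $t$. This is the expected time spent in LR with odds above $y$. Since $\Delta=\int_0^T\sum v\,dt$,
$$\Delta\ge\int_0^\infty W(y)\,dy, \tag{2}$$
with equality if every history has $u>0$.

**Lemma 2.** *For every policy, every finite $T$ and every $y>0$,*
$$\lambda(1+y)W(y)+L(y)+\psi_y(u_0,b)=\sum_{\text{biopsies}}\big[\psi_y(u,v)-\psi_y(u,\gamma v)\big]+\sum_{\text{histories at }T}\psi_y(u,v). \tag{3}$$

*Proof.* Follow the sum of $\psi_y$ over current histories from time $0$ to $T$. While a history waits, its term grows at rate $\lambda(1+y)u\mathbf 1\{v>yu\}$. A test adds $\ell_y$, and a biopsy removes the bracketed quantity. The tree is finite, so the changes telescope. □

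By (2) and (3), one unit of crossing at level $y$ costs $1/(\lambda(1+y))$ in delay if done by waiting. It costs $j(y)/y^2$ in information if done by testing.

### 4.2. Lower Bound

Fix an admissible $j$ and a level $m>0$. Choose the price $\mu$ of information so that the two costs agree at $m$:
$$\mu=\frac{m^2}{\lambda(1+m)j(m)},\qquad k(y)=\min\Big\{\frac{y^2}{\lambda(1+y)},\ \mu j(y)\Big\},\qquad k(0)=0. \tag{4}$$
By admissibility, the first term is the minimum for $y\le m$, the second is the minimum for $y\ge m$, and $k$ is nondecreasing. Define
$$K(x)=\int_0^x(x-y)\frac{k(y)}{y^2}dy,\qquad B(x)=K(x)-K(\gamma x).$$
Then $x^2B''(x)=k(x)-k(\gamma x)\ge0$, so $B$ is convex. Its tangent at a point $X>0$ is $x\mapsto B'(X)x-c$, where
$$c=XB'(X)-B(X)=\int_0^X zB''(z)\,dz=\int_{\gamma X}^X\frac{k(z)}{z}dz>0. \tag{5}$$

**Proposition 1.** *For every policy, every finite $T$ and all $m,X>0$,*
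$$\Delta+\mu I_j+cN^{\rm LR}\ \ge\ R(M):=B'(X)\frac{1-S-M}{1-\gamma}+S\,K(M/S)-u_0K(x_0). \tag{6}$$

*Proof.* Multiply (3) by $k(y)/y^2$ and integrate over $y>0$. All terms are nonnegative. By (2) and (4), the left side is at most $\Delta+\mu I_j+u_0K(x_0)$.

A biopsy with $u>0$ contributes $uB(v/u)$ to the right side. By convexity, this is at least $B'(X)v-cu$. The same lower bound holds for $u=0$ by monotone convergence, because the bracket in (3) equals $\min\{(v-yu)^+,(1-\gamma)v\}$ and increases as $u\downarrow0$. The biopsies therefore contribute at least $B'(X)N^{\rm HR}-cN^{\rm LR}$.

By subadditivity, the last sum in (3) is at least $\psi_y(S,M)$, which integrates to $S\,K(M/S)$. Now apply (1). □

### 4.3. Upper Bound

Let $T=\infty$, and fix $X>0$ with $X\ge x_0$. Define
$$n_L=\frac1{(1-\gamma)X},\qquad n=n_L+\frac1{1-\gamma}=(1+X)n_L,$$
$$\Lambda(y)=n_L\big[(X-y)^+-(\gamma X-y)^+\big]-u_0(x_0-y)^+ . \tag{7}$$
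The first term of $\Lambda$ equals $\min\{1,n_L(X-y)^+\}$. It follows that $\Lambda(0)=u_0$, that $0<\Lambda\le1$ on $[0,X)$, and that $\Lambda=0$ on $[X,\infty)$. For $0<m\le X$, set
$$D(m)=\frac1\lambda\int_0^m\frac{\Lambda(y)}{1+y}dy,\qquad J_j(m)=\int_m^X\Lambda(y)\frac{j(y)}{y^2}dy. \tag{8}$$

For $m<X$, the *band policy* with step $h$ does the following at each time $0,h,2h,\dots$

1. If the odds $x$ lie in $(m,X)$, take the binary test with
$$q^{\rm LR}(+)=\frac{x-m}{X-m},\qquad q^{\rm HR}(+)=\frac Xx\,q^{\rm LR}(+).$$
A positive result moves the odds to $X$, and a negative result moves them to $m$.
2. If the odds now equal $X$, biopsy.

**Proposition 2.** *Suppose $\phi_h(\max\{m,\gamma X\})\le X$. Then the band policy has $N=n$ and $I=I_1$. It satisfies $I_j\le J_j(m)$ for every admissible $j$, and*
$$\Delta\le D(m)+\frac h{1-\gamma}.$$

*Proof.* Each period starts with odds that are at most $m$ or equal to $\gamma X$. The odds therefore never exceed $X$, and every history has $u>0$. Hence $M\le XS\to0$ along truncations, and $N^{\rm HR}=1/(1-\gamma)$. All biopsies occur at odds $X$, so $N^{\rm LR}=n_L$ and $N=n$.

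Letting $T\to\infty$ in (3) gives
$$\lambda(1+y)W(y)+L(y)=\Lambda(y). \tag{9}$$
Every test has its prior and posterior odds in $[m,X]$, so $L$ vanishes outside $(m,X)$. Also $L\le\Lambda$ by (9). Thus $I_j\le J_j(m)$, and $I=I_1$ by Lemma 1.

Let $m'=\phi_h(m)$. By (9) and $\Lambda\le1$,
$$\int_0^{m'}W(y)\,dy\le D(m)+\frac1\lambda\log\frac{1+m'}{1+m}=D(m)+h .$$
The rest of the delay is $\int_{m'}^\infty W(y)\,dy=\int_0^\infty\sum(v-m'u)^+dt$. If a period starts at $(u,v)$, then at time $t\le h$ into it,
$$v_t-m'u_t\le v_t-\phi_t(m)u_t=v-mu .$$
The right side is positive only if the period follows a negative biopsy, and it is then at most $v$. These values of $v$ sum to $\gamma N^{\rm HR}=\gamma/(1-\gamma)$. The rest of the delay is therefore at most $h\gamma/(1-\gamma)$. □

## 5. Structural Properties

### 5.1. The Exact Trade-off

**Theorem 1.** *Let $T=\infty$. Let $n>1/(1-\gamma)$, and suppose that $n\le1/((1-\gamma)b)$ if $b>0$. Put $X=1/((1-\gamma)n-1)$, and define $D$ and $J_j$ by (7) and (8). For every admissible $j$ and every $m\in(0,X]$:*

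*(a) Every policy with $N\le n$ satisfies $\Delta+\mu I_j\ge D(m)+\mu J_j(m)$, with $\mu$ as in (4).*

*(b) We have*
$$\inf\{\Delta:\ N\le n,\ I_j\le J_j(m)\}=D(m).$$
*For $m<X$, the band policies, which do not depend on $j$, approach the infimum as $h\to0$. For $m=X$, the static schedule that biopsies whenever the odds reach $X$ attains it.*

*(c) For $j=1$, both statements hold with $I$ in place of $I_1$, and $J_1(m)$ takes every value in $[0,\infty)$.*

By (a), a policy with $N\le n$ and $\Delta\le D(m)$ must use at least $J_j(m)$ in every admissible measure at once. The band policy uses no more than that in any of them.

**Corollary 1.** *In the setting of Theorem 1, let $f(z)=z-1-\log z$.*

*(a) If $m\ge\max\{x_0,\gamma X\}$, the information budget and the delay saved over the best static schedule are*
$$J_1(m)=n_L\,f\Big(\frac Xm\Big),\qquad D(X)-D(m)=\frac n\lambda\,f\Big(\frac{1+m}{1+X}\Big). \tag{10}$$

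*(b) Let $b=0$, and let $n\to\infty$ with $l=X/m$ fixed. The information per biopsy and the relative delay converge as follows:*
$$\Big(\frac{J_1(m)}n,\ \frac{D(m)}{D(X)}\Big)\to
\begin{cases}
\Big(f(l),\ 1-\dfrac{(1-1/l)^2}{1-\gamma^2}\Big), & \gamma l\le1,\\[2ex]
\Big((1-\gamma)l+\log\gamma,\ \dfrac{2}{(1+\gamma)l}\Big), & \gamma l\ge1 .
\end{cases}$$

*Proof.* In (a), $\Lambda(y)=n_L(X-y)$ on $[m,X]$. Integrate, and use $n=(1+X)n_L$.

In (b), $X\to0$, so $n/n_L\to1$ and $1+y\to1$ uniformly on $[0,X]$. Also $\Lambda(y)=\min\{1,(X-y)/((1-\gamma)X)\}$ there. Its integral over $[0,X]$ is $(1+\gamma)X/2$. If $m\ge\gamma X$, its integral over $[m,X]$ is $(X-m)^2/(2(1-\gamma)X)$. If $m\le\gamma X$, its integral over $[0,m]$ is $m$, and $J_1(m)=n_L[f(l)-f(\gamma l)]$. □

For example, with $\gamma=1/4$, halving the delay in this limit takes about $1.02$ nats per biopsy.

**Remark 1.** When $m>\gamma X$, the band policy has a clinical reading. After a negative biopsy, the patient is left alone until the odds pass $m$. He then takes a highly specific test of low sensitivity in every period. A negative result cancels the risk accumulated in that period, and a positive result triggers a biopsy. The test is not perfectly specific, because raising the odds beyond $X$ would waste information.

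### 5.2. Comparison with Fixed Schedules

We now allow any horizon. Consider a static schedule with criteria $\Delta^\circ$, $N^\circ<\infty$ and $M^\circ$. Suppose its odds never exceed $X$ before or at the horizon. Let its biopsies occur at times $t_i$, with odds $X_i$ just before them. Define its *imbalance* by
$$\varepsilon=\sum_i u_0e^{-\lambda t_i}\Big(1-\frac{X_i}X\Big)^2 .$$
The imbalance is zero if the schedule biopsies exactly when the odds reach $X$. This includes a periodic guideline started in its steady state.

**Theorem 2.** *Let $T\in(0,\infty]$. Suppose a policy has $\Delta\le\Delta^\circ$ and, if $T<\infty$, also $M\le M^\circ$. Then*
$$N^\circ-N\le\kappa(X)\,I+\varepsilon,\qquad\text{where}\qquad \kappa(X)=\frac{X^2/(1+X)}{\int_{\gamma X}^X\frac{z}{1+z}dz}\le\frac2{1-\gamma^2}.$$

The rate $2/(1-\gamma^2)$ depends only on the accuracy of the biopsy. It does not involve the progression rate, the horizon or patient preferences. The condition on $M$ excludes savings obtained by leaving more cancers undetected when surveillance ends.

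**Theorem 3.** *Let $\gamma\in[0,1)$ and $\kappa'<2/(1-\gamma^2)$. There are parameters $b$ and $p$, a periodic schedule with $\varepsilon=0$, and a band policy such that, with $T=\infty$,*
$$\Delta\le\Delta^\circ\qquad\text{and}\qquad N^\circ-N>\kappa' I.$$
*Both the schedule and the policy act only at annual epochs.*

## 6. Results

We apply the bounds to the four cohorts in Tables 2 and 3 of Li et al. (2021), using their three-level PSA distributions. With a PSA test at every epoch,
$$I\le\frac{1-b}{p}\,\mathrm{KL}(q^{\rm LR}\|q^{\rm HR}) \tag{11}$$
for every horizon.

The reference schedule biopsies at epochs $2,4,6,\dots$. Put $r=(1-p)^2$. The odds at these biopsies move monotonically from $X_1=1/(u_0r)-1$ to $X_\infty=(1-r)/(r-\gamma)$. Taking $X=\max\{X_1,X_\infty\}$ gives
$$\varepsilon\le\Big(\frac{X_1-X_\infty}{X}\Big)^2\frac{u_0r}{1-r}.$$

Table 1 evaluates these closed forms, with bounds rounded up. The column "Biopsies saved" uses Theorem 2 with the rate $2/(1-\gamma^2)$, and holds for every horizon under that theorem's conditions. The column "Delay saved" uses (10) and (11) with $T=\infty$. It bounds the gain over the best static schedule with $N^\circ$ expected biopsies.

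| Center | KL of PSA (nats) | $N^\circ$ for $T=\infty$ | $\varepsilon$, at most | Biopsies saved, at most | Delay saved (years), at most |
|---|---|---|---|---|---|
| Johns Hopkins | 0.0111 | 7.51 | 0.001 | 0.33 | 0.07 |
| UCSF | 0.0006 | 4.45 | 0.019 | 0.03 | 0.005 |
| Toronto | 0.1196 | 5.12 | 0.017 | 2.29 | 0.38 |
| PRIAS | 0.0034 | 6.18 | 0.004 | 0.09 | 0.022 |

*Table 1: Upper bounds on the benefit of annual PSA testing.*

In three of the four cohort models, no PSA-based policy that matches the biennial schedule on delay and undetected cancers can save more than a third of a biopsy per patient. The same is true of any other annual marker whose divergence is no larger. Only in the Toronto model is PSA informative enough for the bounds to leave room for a substantial gain.

## 7. Conclusions

For two-state surveillance with a constant progression rate and an open-ended horizon, we found the best delay that a given amount of marker information allows, over the stated range of biopsy budgets. The optimal design waits at low risk, uses a specific alarm test at intermediate risk, and biopsies at a single risk level. Against a fixed schedule with no imbalance, one nat is worth at most $2/(1-\gamma^2)$ biopsies, and this constant is sharp.

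The results have limits. Approaching the optimum requires freedom to design the marker and a fine time grid, so for a given marker such as PSA we obtain only upper bounds on its value. The examples in Theorem 3 have small $p$. For finite horizons we prove bounds, but not the exact trade-off. That trade-off remains open, as do the cases of age-dependent progression and of a marker that must be the same at every epoch.

## Appendix

### Proof of Theorem 1

The assumption on $n$ is equivalent to $X>0$ and $X\ge x_0$. The resulting $n$ and $n_L$ are those of Section 4.3.

(a) We may assume $\Delta<\infty$. Then $N^{\rm HR}=1/(1-\gamma)=n_LX$, so $N^{\rm LR}\le n_L$. Apply (6) to the truncations of the policy, drop the nonnegative term $S\,K(M/S)$, and let $T\to\infty$. Using (5),
$$\Delta+\mu I_j\ge n_L\big(XB'(X)-c\big)-u_0K(x_0)=n_LB(X)-u_0K(x_0).$$
By (7), the right side equals $\int_0^X\Lambda(y)k(y)y^{-2}dy$. Splitting the integral at $m$ gives $D(m)+\mu J_j(m)$.

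(b) Part (a) shows that the infimum is at least $D(m)$. For $m<X$, the hypothesis of Proposition 2 holds for all small $h$, which gives the reverse inequality.

For $m=X$, the static schedule keeps the odds at most $X$ and biopsies only at odds $X$. As in Proposition 2, it has $N=n$ and satisfies (9), now with $L=0$. Hence $\Delta=\int_0^\infty W(y)\,dy=D(X)$.

(c) Every policy has $I\ge I_1$, and the policies in (b) have $I=I_1$. The function $J_1$ is continuous and vanishes at $X$. It tends to infinity as $m\downarrow0$, because $\Lambda(0)=u_0>0$. □

### Proof of Theorem 2

Take $j=1$ and $m=X$ in Section 4.2. Then (4) and (5) give $\mu/c=\kappa(X)$. Bounding $1/(1+z)$ below by $1/(1+X)$ in the integral gives $\kappa(X)\le2/(1-\gamma^2)$.

Suppose first that $T<\infty$. The proof has three steps.

*Step 1: the static schedule nearly attains (6).* For this schedule, $L=0$, and $W$ vanishes above $X$. On $(0,X]$ we have $k(y)/y^2=1/(\lambda(1+y))$. Integrating (3) against $k(y)/y^2$ therefore gives the equality
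$$\Delta^\circ+u_0K(x_0)=\sum_iu_0e^{-\lambda t_i}B(X_i)+S\,K(M^\circ/S). \tag{12}$$

On $[0,X]$,
$$\lambda B''(z)=\frac1{1+z}-\frac{\gamma^2}{1+\gamma z}.$$
This is nonincreasing, because $\gamma^{3/2}(1+z)\le1+\gamma z$.

Put $\rho_i=1-X_i/X$. Use Taylor's formula and substitute $z=X_i+\rho_is$. Since $z\ge s$ for $s\in[0,X]$,
$$B(X_i)-\big[B'(X)X_i-c\big]=\int_{X_i}^X(z-X_i)B''(z)\,dz\le\rho_i^2\int_0^XsB''(s)\,ds=c\rho_i^2 .$$
Insert this bound in (12). The sums $\sum_iu_0e^{-\lambda t_i}$ and $\sum_iu_0e^{-\lambda t_i}X_i$ equal $N^{\circ,\rm LR}$ and $N^{\circ,\rm HR}$. By (1),
$$\Delta^\circ+cN^{\circ,\rm LR}\le R(M^\circ)+c\varepsilon. \tag{13}$$

*Step 2: $R$ is nonincreasing on $[0,SX]$.* Since $K'$ is nondecreasing,
$$B'(X)=K'(X)-\gamma K'(\gamma X)\ge(1-\gamma)K'(X).$$
Thus $R'(M)=K'(M/S)-B'(X)/(1-\gamma)\le0$ for $M\le SX$. As $M\le M^\circ\le SX$, we obtain $R(M)\ge R(M^\circ)$.

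*Step 3: comparison.* Combine (6), $I_1\le I$, Step 2 and (13):
$$\Delta+\mu I+cN^{\rm LR}\ge\Delta^\circ+cN^{\circ,\rm LR}-c\varepsilon. \tag{14}$$
Since $\Delta\le\Delta^\circ$, this gives $N^{\circ,\rm LR}-N^{\rm LR}\le\kappa(X)I+\varepsilon$. By (1) and $M\le M^\circ$, we also have $N^{\rm HR}\ge N^{\circ,\rm HR}$. The claim follows.

Now let $T=\infty$. The schedule's odds are at most $X$, so $\Delta\le\Delta^\circ\le Xu_0/\lambda<\infty$. Both policies therefore have $N^{\rm HR}=1/(1-\gamma)$. Apply (6) and (13) to their truncations, and put $R_\infty=B'(X)/(1-\gamma)-u_0K(x_0)$.

Since $K\ge0$, we have $\liminf R(M)\ge R_\infty$. Since $S\,K(M^\circ/S)\le S\,K(X)\to0$, we have $R(M^\circ)\to R_\infty$. Thus (14) holds in the limit, and the conclusion follows as before. □

### Proof of Theorem 3

As $X\downarrow0$, $\kappa(X)\to2/(1-\gamma^2)$. Fix $X$ with $\kappa(X)>\kappa'$. Take $\lambda=1$ for now, and choose $b$ so that $x_0=\gamma X$. The schedule that biopsies at odds $X$ is periodic, with period $\tau$ given by $\phi_\tau(\gamma X)=X$. It has $\varepsilon=0$. Let $\mu$ and $c$ be as in the proof of Theorem 2, so that $\mu/c=\kappa(X)$.

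For $Z\ge X$, write $n(Z)$, $\Lambda_Z$, $D_Z$ and $J_Z$ for the quantities $n$, $\Lambda$, $D$ and $J_1$ of Section 4.3 with biopsy level $Z$. Put $g(Z)=D_Z(Z)$. By Theorem 1, $N^\circ=n(X)$ and $\Delta^\circ=g(X)$.

Let $K_0$ and $B_0$ be the functions $K$ and $B$ built from $k(y)=y^2/(1+y)$ on all of $(0,\infty)$. They agree with $K$ and $B$ on $[0,X]$, and
$$g(Z)=\frac{B_0(Z)}{(1-\gamma)Z}-u_0K_0(x_0),\qquad n(Z)=\frac{1+Z}{(1-\gamma)Z}.$$
By (5), $g'(X)=c/((1-\gamma)X^2)=-c\,n'(X)$. Let $Z\downarrow X$, and put $s=n(X)-n(Z)>0$. Then $s$ has the same order as $Z-X$, and
$$g(Z)-g(X)=(c+o(1))\,s .$$

The function $D_Z$ increases continuously from $0$ to $g(Z)$. For $Z$ near $X$, we can therefore choose $m\in(0,Z)$ with $D_Z(m)=g(X)-(Z-X)^2$. Then
$$\int_m^Z\frac{\Lambda_Z(y)}{1+y}dy=g(Z)-D_Z(m)=(c+o(1))\,s .$$
This tends to zero. Since $\Lambda_Z\to\Lambda_X$ uniformly and $\Lambda_X>0$ on $[0,X)$, it follows that $m\to X$.

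The integrand above is $y^2/(1+y)$ times the integrand of $J_Z(m)$. That factor tends to $\mu$ uniformly on $[m,Z]$. Hence
$$J_Z(m)=\Big(\frac c\mu+o(1)\Big)s=\frac{s}{\kappa(X)+o(1)} .$$
Fix $Z$ close enough to $X$ that $s>\kappa'J_Z(m)$.

Choose $h$ so that $\tau/h$ is an integer, $h\le(1-\gamma)(Z-X)^2$, and Proposition 2 applies to the levels $(m,Z)$. The resulting band policy has $\Delta\le g(X)=\Delta^\circ$, $N^\circ-N=s$ and $I\le J_Z(m)$. Thus $N^\circ-N>\kappa'I$.

Finally, rescale time so that $h$ is one year. This sets $p=1-e^{-h}$, multiplies both delays by the same factor, and leaves $N$, $N^\circ$ and $I$ unchanged. Both policies now act only at annual epochs. □
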